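\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\mypara}[1]{\par\medskip\noindent\textbf{#1}\enspace\ignorespaces}

\title{Sharp Uniform Transfer through Distance Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
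When an encoder confuses two states, a finite list of prediction targets may reveal only part of what was lost. Zhang, Nguyen, Lei, and Chao proved that, with $m$ targets shared by all encoders, the unrevealed part has exact order $m^{-1/(2d)}$ on a fixed arc of covering exponent $d>1$. Their arc is assembled from infinitely many polygonal blocks. We give a simpler, self-contained proof with a family defined by one formula: the states are the points of an interval with a truncated metric, and each target reports a difference of two distances. One application of the triangle inequality gives the geometry and the upper bound, and a comparison of two areas then gives the lower bound. The proof also improves both constants, applies at every budget, and includes $d=1$.
\end{abstract}

\section{Introduction}

A learned state is usually judged by what it predicts. The test is necessarily partial, since only finitely many responses can serve as targets. \citet{Zhang2026} quantify this limitation for state families with covering exponent $d$. When the queries outside the input realize the full distance between states, they find $m$ targets for which the recovery error of any \textit{encoder} exceeds twice its prediction error by $O(m^{-1/(2d)})$. Their main theorem, Sharp Uniform Transfer (Theorem~3.7 there), shows that this order is exact on a single compact arc.

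The exponent has a short explanation. At resolution $\varepsilon$ there are about $\varepsilon^{-2d}$ pairs of states, and each pair may need a target of its own. The existing proof realizes this count separately at each scale, in a sequence of shrinking blocks. Most of its work goes into joining the blocks and controlling the resulting arc.

\begin{center}
\emph{``Can the pairs be counted at every resolution in the same place?''}
\end{center}

They can be counted in the unit square. We index states by $[0,1]$ and targets by rational points of $[0,1]^2$. A target separates two distant states $s,t$ almost fully only if it lies near $(s,t)$ or $(t,s)$. Any $m$ targets leave a hole of width about $m^{-1/2}$ in the square, and the metric turns this width into $m^{-1/(2d)}$.

This view gives three contributions:
\begin{enumerate}
\item \textit{An explicit family.} Its metric is known in closed form, so its topology and covering numbers are immediate.
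\item \textit{A simpler proof.} Both budget bounds follow from one inequality, with no decomposition into scales and no case analysis of decoders.
\item \textit{A stronger statement.} The constants are independent of $d$, the endpoint $d=1$ is included, and the dependence on the covering constant is shown to be sharp as well.
\end{enumerate}

\section{Ontic State}

We recall the setting of \citet{Zhang2026}.

\subsection{State, Query, and Observation}

\begin{definition}[States and Distances]
Let $\Ucal$ be a nonempty set of \emph{queries}. A \emph{state family} $\Fcal$ is a nonempty set of bounded functions $f:\Ucal\to\Rbb$. A \emph{query set} $Q\subseteq\Ucal$ is finite and nonempty, and $f(Q)\in\Rbb^Q$ denotes the restriction of $f$ to it. For nonempty $I\subseteq\Ucal$, write
\begin{equation}
d_I(f,g)\coloneqq\sup_{q\in I}|f(q)-g(q)|.
\end{equation}
The family carries the metric $d_\Ucal$.
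\end{definition}

\subsection{Prediction and Recovery}

\begin{definition}[Optimal Errors]
Take disjoint query sets $Q$ (inputs) and $P$ (targets), and an \textit{encoder} $e:\Rbb^Q\to\Zcal$. Its optimal prediction and recovery errors are
\begin{equation}
\begin{aligned}
\Lcal^\star_{Q,P}(e)&\coloneqq\inf_{b:\Zcal\to\Rbb^P}\ \sup_{f\in\Fcal}d_P\bigl(b(e(f(Q))),f(P)\bigr),\\
\Rcal^\star_Q(e)&\coloneqq\inf_{a:\Zcal\to\Fcal}\ \sup_{f\in\Fcal}d_\Ucal\bigl(a(e(f(Q))),f\bigr).
\end{aligned}
\end{equation}
The \textit{predictor} $b$ and the \textit{decoder} $a$ range over all maps of these types.
\end{definition}

Write $f\sim g$ when $e(f(Q))=e(g(Q))$, and call the equivalence classes \emph{fibers}. Both errors depend on $e$ only through its fibers. Note that a \textit{decoder} must return a member of $\Fcal$.

\subsection{Low-Dimensional Geometry}

\begin{assumption}[Low-Dimensional Observability]\label{ass:low}
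The set $\Ucal\setminus Q$ is nonempty, and the following hold with constants $C\ge1$, $d>0$, $\alpha\in(0,1]$. For each $0<\varepsilon\le1$, at most $C\varepsilon^{-d}$ closed $\varepsilon$-balls with centers in $\Fcal$ suffice to cover $\Fcal$. For all $f,g\in\Fcal$,
\begin{equation}
d_{\Ucal\setminus Q}(f,g)\ge\alpha\,d_\Ucal(f,g).
\end{equation}
\end{assumption}

\section{Main Results}

The only general fact needed is the classical comparison of an optimal error with the diameter of a fiber. All proofs appear in the appendix.

\begin{lemma}[Fiber Diameters]\label{lem:fiber}
Let $\Fcal$ be bounded, and put $\Delta_I(e)\coloneqq\sup_{f\sim g}d_I(f,g)$. Then
\begin{equation}
2\Lcal^\star_{Q,P}(e)=\Delta_P(e),\qquad \tfrac12\Delta_\Ucal(e)\le\boxed{\Rcal^\star_Q(e)}\le\Delta_\Ucal(e).
\end{equation}
\end{lemma}

\subsection{Low-Dimensional Case}

The rate in question comes from the following bound, Theorem~3.4 of \citet{Zhang2026}. We include a condensed form of their argument for completeness. Our proof of the main theorem does not use it.

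\begin{theorem}[Low-Dimensional Bound]\label{thm:low}
Under Assumption~\ref{ass:low}, each integer $m\ge C^2/2$ admits a target set $P\subseteq\Ucal\setminus Q$ with $1\le|P|\le m$ such that, for all \textit{encoders} $e$,
\begin{equation}
\Lcal^\star_{Q,P}(e)\le\boxed{\Rcal^\star_Q(e)}\le\frac2\alpha\Lcal^\star_{Q,P}(e)+\frac{2+\alpha}{\alpha}\left(\frac{C^2}{2m}\right)^{1/(2d)}.
\end{equation}
\end{theorem}

\subsection{Sharpness on a Fixed State Family}

At $\alpha=1$, the best additive term for Lipschitz \textit{encoders} into the plane is the following quantity.

\begin{definition}[Uniform Transfer Residual]
With $e$ ranging over the globally Lipschitz maps $\Rbb^Q\to\Rbb^2$, set
\begin{equation}\label{eq:residual}
\Tcal_m(\Fcal,Q)\coloneqq\inf_{\substack{P\subseteq\Ucal\setminus Q\\1\le|P|\le m}}\ \sup_e\ \bigl[\Rcal^\star_Q(e)-2\Lcal^\star_{Q,P}(e)\bigr].
\end{equation}
\end{definition}

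\begin{definition}[Distance-Difference Family]\label{def:family}
Fix $d\ge1$, and put
\begin{equation}\label{eq:rho}
\rho(s,t)\coloneqq\bigl(\min\{1,4|s-t|\}\bigr)^{1/d},\qquad s,t\in[0,1].
\end{equation}
Let $Q=\{q_0\}$ and $\Ucal=Q\cup(\mathbb Q\cap[0,1])^2$. The family $\Fcal=\{f_t:0\le t\le1\}$ is given by
\begin{equation}\label{eq:family}
f_t(q_0)\coloneqq t,\qquad f_t(u,v)\coloneqq\frac{\rho(t,u)-\rho(t,v)}2.
\end{equation}
\end{definition}

Each ingredient has one role. The power $1/d$ sets the covering exponent. The difference ties a target to a pair of parameters. The truncation leaves two distant states with no point between them, so a \textit{decoder} that confuses them pays the whole diameter.

\begin{theorem}[Sharp Uniform Transfer]\label{thm:main}
Let $d\ge1$. In Definition~\ref{def:family}, $\Ucal$ is countable, $Q$ is a singleton, and $f\mapsto f(Q)$ is injective. The family $\Fcal$ is compact, homeomorphic to $[0,1]$, and of diameter $1$, and it satisfies Assumption~\ref{ass:low} with $C=3$ and $\alpha=1$. For all integers $m\ge1$,
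\begin{equation}\label{eq:main}
\frac14\,m^{-1/(2d)}\le\boxed{\Tcal_m(\Fcal,Q)}\le2\left(\frac3m\right)^{1/(2d)}.
\end{equation}
Allowing only $1$-Lipschitz \textit{encoders} leaves the supremum in~\eqref{eq:residual} unchanged.
\end{theorem}

Theorem~3.7 of \citet{Zhang2026} asserts the existence of such a family for $d>1$, with covering constant $C_d=1+12/(1-2^{1/d-1})$ and with the bounds $\frac16m^{-1/(2d)}$ and $3(C_d^2/(2m))^{1/(2d)}$ for $m\ge C_d^2/2$. Since $C_d>3$, Theorem~\ref{thm:main} implies every part of that statement. Table~\ref{tab:compare} compares the proofs.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs. Lemma numbers refer to \citet{Zhang2026}.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}p{.16\textwidth}p{.46\textwidth}p{.30\textwidth}@{}}
\toprule
Step & Multiscale arc & Distance differences\\
\midrule
Family & Blocks, connectors, three types of target (C.6) & Formula~\eqref{eq:family}\\
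Topology & Continuity where the blocks accumulate (C.6) & Isometry with $([0,1],\rho)$\\
Covering & Segment lengths, tail, geometric series (C.6) & Uniform grid\\
Upper bound & Pair witnesses and a cover decoder (C.3, C.4) & Pairs of grid points\\
Missed pair & Choice of block, count of nonadjacent pairs (C.7) & Areas $1/8<1/4$\\
Recovery error & Three locations of the decoded state (C.8) & Equal to $1$ by truncation\\
\bottomrule
\end{tabular}
\end{table}

Changing the factor $4$ in~\eqref{eq:rho} shows that, at $\alpha=1$, the additive term of Theorem~\ref{thm:low} is optimal in $C$, $d$, and $m$ together, up to an absolute factor.

\begin{corollary}[Sharp Covering Constant]\label{cor:constant}
For each $d\ge1$ and $C\ge3$, there is an arc of diameter $1$ satisfying Assumption~\ref{ass:low} with constants $C,d$ and $\alpha=1$ such that, for all integers $m\ge C^2/2$,
\begin{equation}
\frac19\left(\frac{C^2}{2m}\right)^{1/(2d)}\le\boxed{\Tcal_m(\Fcal,Q)}\le3\left(\frac{C^2}{2m}\right)^{1/(2d)}.
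\end{equation}
\end{corollary}

\section{Related Work}

\mypara{Prediction and state recovery.}
The setting and the theorem are due to \citet{Zhang2026}, whose proof is the only earlier one we know. We keep their plan: index targets by pairs, find a pair that the targets miss, merge only that pair by a planar curve, and exploit the requirement that decoded states lie in $\Fcal$. The rescaling to $1$-Lipschitz \textit{encoders} is also theirs. Their Proposition~C.11 reaches $d=1$ and $C=3$ with a family that changes with $m$. What is new here is the fixed family, together with the short verification it permits.

\mypara{Optimal recovery and sampling.}
Lemma~\ref{lem:fiber} is the usual relation between the radius and the diameter of information \citep{Micchelli1977,Traub1983}, and appears in this setting in \citet{Zhang2026}. Finding a hole among finitely many points by comparing volumes is likewise standard \citep{Kolmogorov1959,Novak2019}. We apply it to the space of pairs of states.

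\mypara{Metric geometry.}
Representing a point by its distances to other points goes back to Fr\'echet and Kuratowski, and powers of a metric are known as snowflakes; see \citet{Heinonen2001} for both. Up to the factor $\frac12$, the targets in~\eqref{eq:family} form the distance difference representation that \citet{Lassas2019} introduced for inverse problems on manifolds. Their behavior is related to that of Lipschitz functions peaking at one pair of points \citep{Weaver1999,Garcia2017}. Our \textit{encoder} is the familiar parametrization of a nodal cubic. No result from these works is assumed below.

\section{Conclusion}

Sharp uniform transfer already occurs on an interval with a truncated snowflake metric. There the exponent $1/(2d)$ has two visible sources: the square of pairs supplies the factor $1/2$, and the metric supplies the factor $1/d$. Because the same square serves at every resolution, one formula gives a family that is sharp at every budget.

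\appendix

\section{Prediction Setup}

\begin{proof}[Proof of Lemma~\ref{lem:fiber}]
If $f\sim g$, a \textit{predictor} gives them one output, which is at distance at least $\frac12d_P(f,g)$ from one of them. The same holds for a \textit{decoder} and $d_\Ucal$. This proves both lower bounds.

Conversely, on each fiber, predicting the midpoint of the infimum and supremum of each target has error at most $\frac12\Delta_P(e)$. Decoding each fiber to one of its members has error at most $\Delta_\Ucal(e)$.
\end{proof}

\section{Budget Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $x\mapsto(\min\{1,4x\})^{1/d}$ on $[0,\infty)$ is continuous, nondecreasing, and concave, and vanishes exactly at $0$. Hence $\rho$ is a metric on $[0,1]$ with the usual topology. It has diameter $1$ and satisfies $\rho(s,t)\ge|s-t|$.

\smallskip
\emph{The response gap.} For $s,t\in[0,1]$ and a query $(u,v)$, put $\sigma\coloneqq\rho(s,u)+\rho(t,v)$. By~\eqref{eq:family},
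\[
f_t(u,v)-f_s(u,v)=\tfrac12\bigl[\rho(t,u)+\rho(s,v)-\sigma\bigr].
\]
The sum $\rho(t,u)+\rho(s,v)$ is at most $2$, and by the triangle inequality it is within $\sigma$ of $2\rho(s,t)$. Therefore
\begin{equation}\label{eq:gap}
\rho(s,t)-\sigma\le\boxed{f_t(u,v)-f_s(u,v)}\le\min\Bigl\{\rho(s,t),\,1-\frac\sigma2\Bigr\}.
\end{equation}
Every state satisfies $f(v,u)=-f(u,v)$, so the absolute gap at $(u,v)$ is the larger of the signed gaps at $(u,v)$ and $(v,u)$.

\smallskip
\emph{Geometry.} By~\eqref{eq:gap} and $|s-t|\le\rho(s,t)$, no query separates $f_s$ from $f_t$ by more than $\rho(s,t)$. Letting $(u,v)\to(s,t)$ through rational pairs sends $\sigma$ to $0$, so
\[
d_{\Ucal\setminus Q}(f_s,f_t)=d_\Ucal(f_s,f_t)=\rho(s,t).
\]
Thus $\alpha=1$, and $\Fcal$ is a compact arc of diameter $1$. The input $f_t(q_0)=t$ identifies the state. Every point of $[0,1]$ is within $\rho$-distance $(2/N)^{1/d}$ of the grid $G_N=\{\frac{2i-1}{2N}:1\le i\le N\}$. For $0<\varepsilon\le1$, the choice $N=\lceil2\varepsilon^{-d}\rceil\le3\varepsilon^{-d}$ gives $C=3$.

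\smallskip
\emph{Upper bound.} Let $N\ge2$ be the largest integer with $\binom N2\le m$. Then $2m<N(N+1)\le\frac32N^2$, so $2/N\le\sqrt{3/m}$. Take $P=\{(u,v)\in G_N^2:u<v\}$; by antisymmetry, $d_P=d_{G_N^2}$ on $\Fcal$. Applying~\eqref{eq:gap} with grid points $u,v$ nearest to $s,t$ gives
\[
d_\Ucal(f_s,f_t)\le d_P(f_s,f_t)+2(3/m)^{1/(2d)}\qquad\text{for all }s,t.
\]
By Lemma~\ref{lem:fiber}, every \textit{encoder} satisfies
$\Rcal^\star_Q(e)-2\Lcal^\star_{Q,P}(e)\le\Delta_\Ucal(e)-\Delta_P(e)\le2(3/m)^{1/(2d)}$.

\smallskip
\emph{Lower bound: find a pair.} Fix $P\subseteq\Ucal\setminus Q$ with $1\le|P|\le m$. Let $P'=P\cup\{(v,u):(u,v)\in P\}$ and $r=1/(8\sqrt m)$. The axis-parallel squares of side $2r$ centered at the points of $P'$ have total area at most $2m\cdot4r^2=\frac18$. The set $\{(s,t)\in[0,1]^2:|s-t|\ge\frac12\}$ has area $\frac14$, so it contains a point $(s,t)$ outside all of them. For this point, every $(u,v)\in P'$ has $\sigma\ge(4r)^{1/d}\ge\frac12m^{-1/(2d)}$. By~\eqref{eq:gap},
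\begin{equation}\label{eq:missed}
d_P(f_s,f_t)\le1-\tfrac14m^{-1/(2d)}.
\end{equation}

\emph{Lower bound: merge the pair.} Put $h(x)=(x-s)(x-t)$ and $e(x)=(h(x),xh(x))$ on $[0,1]$. Extending $e$ by its endpoint values makes it globally Lipschitz. We have $e(s)=e(t)$. If $e(x)=e(y)$ for distinct $x,y\in[0,1]$, then $h(x)=h(y)$ and $(x-y)h(x)=0$, so $\{x,y\}=\{s,t\}$. Thus $\{f_s,f_t\}$ is the only fiber with more than one member, and Lemma~\ref{lem:fiber} gives $2\Lcal^\star_{Q,P}(e)=d_P(f_s,f_t)$.

A \textit{decoder} returns one state $f_w$ on this fiber. Since $|s-t|\ge\frac12$, one of $|w-s|$ and $|w-t|$ is at least $\frac14$, and the corresponding $\rho$-distance is $1$. Hence $\Rcal^\star_Q(e)=1$, and~\eqref{eq:missed} gives
\[
\Rcal^\star_Q(e)-2\Lcal^\star_{Q,P}(e)\ge\tfrac14m^{-1/(2d)}.
\]

\emph{$1$-Lipschitz encoders.} Dividing a Lipschitz \textit{encoder} by a large constant makes it $1$-Lipschitz and preserves its fibers, hence both optimal errors.
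\end{proof}

\section{Further Consequences}

The proof of Theorem~\ref{thm:main} is complete. This section proves the two side results and compares the family with the multiscale arc.

\subsection{Low-Dimensional Case}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The covering condition makes $\Fcal$ bounded, and the first inequality follows from Lemma~\ref{lem:fiber} because $\Delta_P(e)\le\Delta_\Ucal(e)$.

\emph{Choose the targets.} Put $\delta=(C/\sqrt{2m})^{1/d}\le1$ and $\varepsilon=\bigl(C/(\sqrt{2m}+\frac12)\bigr)^{1/d}<\delta$. Take an $\varepsilon$-cover with $N\le\sqrt{2m}+\frac12$ centers, so that $\binom N2\le m$. For each pair of distinct centers $f',g'$, include in $P$ a query outside $Q$ separating them by at least $\alpha d_\Ucal(f',g')-(\delta-\varepsilon)$. If $N=1$, use any one query outside $Q$.

\emph{Decode.} In each fiber fix a member $g$, and return a center $g'$ within $\varepsilon$ of it. If $f\sim g$ and $f'$ is a center within $\varepsilon$ of $f$, then
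\[
\alpha d_\Ucal(f',g')\le d_P(f,g)+2\varepsilon+(\delta-\varepsilon)\le2\Lcal^\star_{Q,P}(e)+2\delta.
\]
Dividing by $\alpha$ and adding $d_\Ucal(f,f')\le\delta$ gives the required bound on $d_\Ucal(f,g')$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
Replace $4$ in~\eqref{eq:rho} by $K=2(C-1)\ge4$. Inequality~\eqref{eq:gap}, the isometry, and the choice and merging of $(s,t)$ are unchanged. The grid $G_N$ now has covering radius at most $((C-1)/N)^{1/d}$, so $\lceil(C-1)\varepsilon^{-d}\rceil\le C\varepsilon^{-d}$ balls suffice. Theorem~\ref{thm:low} gives the upper bound. For $m\ge C^2/2$,
\[
1\ge Kr=\frac{C-1}{4\sqrt m}\ge\frac{C}{6\sqrt m}\ge\frac29\cdot\frac{C}{\sqrt{2m}}.
\]
Every point of $P'$ has $\sigma\ge(Kr)^{1/d}$, so the residual is at least $\frac12(Kr)^{1/d}\ge\frac19(C^2/(2m))^{1/(2d)}$.
\end{proof}

\subsection{Sampling and Target Order}

Separately from their Theorem~3.7, \citet{Zhang2026} record two further properties of their arc.

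\mypara{An identifying target.}
On their arc, one query outside $Q$ determines the state. We can arrange this by adding a query $p_0$ with $f_t(p_0)=t/2$. Its gap is at most $\min\{\rho(s,t),\frac12\}$, so the metric and~\eqref{eq:missed} are unaffected and Theorem~\ref{thm:main} still holds.

\mypara{Targets chosen after the encoder.}
Their Corollary~C.10 shows that exchanging the infimum and supremum in~\eqref{eq:residual} gives the value $0$. The same is true here. Since $\Delta_\Ucal(e)=\sup_{p\notin Q}\Delta_{\{p\}}(e)$, Lemma~\ref{lem:fiber} makes the infimum over single targets nonpositive for every $e$, while $e(x)=(x,0)$ has residual $0$ for every $P$. On their arc, some single target moreover achieves a nonpositive residual. With rational queries, our family guarantees only a residual below any prescribed positive number.

\end{document}
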